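# The Price of Avoiding Spurious Correlations in High Dimensional Regression: The Roles of Unlabeled Data, Spectrum and Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression lowers its test loss by relying on features that are correlated with the label but do not determine it. Bombari and Mondelli measured this reliance by a spurious covariance $\mathcal C$, and proved a trade-off with the test loss along the regularization path. We ask whether any algorithm can escape the trade-off without being told which part of the input is spurious. We consider Gaussian inputs of dimension $D$, an isotropic random signal, and $N$ inputs of which $n$ are labeled, with $n,N$ proportional to $D$. For every limiting covariance spectrum without isolated points, we find the exact smallest test loss compatible with vanishing $\mathcal C$, over all learners, linear or not. If $N\le D$, it is the loss of the zero predictor. Above this threshold, it is attained by an asymptotically unique predictor, which is shrunken least squares when all inputs are labeled. Unlabeled inputs do not improve the unconstrained optimum, but they lower this price. Finally, below the threshold and for spectra filling an interval, tolerating $\mathcal C=\varepsilon$ improves on the zero predictor by $\varepsilon^{2\omega/(1+\omega)+o(1)}$, where $\omega$ is a harmonic measure.

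## 1 Introduction

A model that recognizes objects can often improve its accuracy by looking at the background, and it then fails when the background changes. This is especially hard to prevent when no annotation identifies the misleading part of the input.

Bombari and Mondelli [2] study the phenomenon in a linear model. The input $z\in\mathbb R^{D}$, with $D=2d$, consists of a *core* feature $x$ and a *spurious* feature $y$, and the label depends on $x$ alone. They define $\mathcal C$ as the covariance between the label and the model's output after $x$ is replaced by an independent copy. Least squares has $\mathcal C=0$ on average. Under conditions on the covariance and on $D/n$, the best ridge penalty lies in a range where $\mathcal C$ is positive and increasing. Random features inherit this behavior through an implicit penalty.

These results concern particular algorithms, so they leave open whether the trade-off belongs to ridge regression or to the learning problem. There is reason to hope for a better algorithm, since each regression coefficient can be estimated consistently even when $n<D$ and the covariance is unknown [5, 17]. We therefore ask:

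*What is the smallest test loss of a learner that acquires no spurious correlations, if it does not know which feature is spurious?*

Many core/spurious splits produce the same data distribution, and a learner without annotations cannot distinguish them. We require $\mathcal C$ to vanish for all of them, as it does for least squares. Theorem 1 gives the optimal loss in closed form. With $n$ labeled samples, no unlabeled ones, unit signal variance and noise variance $\sigma^2$, it is asymptotically

$$
\sigma^2+\frac{\sigma^2D}{(n-D)_++\sigma^2D}.
$$

Our contributions are the following.

- We prove the lower bound for arbitrary learners, and show that the optimal one is asymptotically unique (Theorem 1). In particular, when $n\le D$, every learner that improves on the zero predictor acquires spurious correlations.

- We determine the value of unlabeled data: the threshold depends on the total number of inputs, labeled or not (Theorem 1 and Proposition 5.1). We also show that the condition on the spectrum cannot be dropped (Proposition 5.2).

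- We find the sharp exponent of the trade-off between $\mathcal C$ and the test loss in the over-parameterized regime (Theorem 2).

## 2 Related work

**Spurious correlations.** Over-parameterization can increase the use of spurious features [20], and removing them can hurt a minimum-norm interpolator [12]. Whitening has been proposed as a remedy that needs no annotations [11], and [24] studies removal from multi-environment data. The closest work is [2], whose Proposition 5.3 gives the trade-off for ridge regression with isotropic core features and small $D/n$. We use their measure $\mathcal C$, but optimize over all algorithms at every ratio $D/n$. Hiding a structure by a random rotation is a standard way to prove lower bounds for rotation-equivariant algorithms [18, 9].

**Debiasing.** Vanishing $\mathcal C$ turns out to mean asymptotic unbiasedness up to a scalar. Exactly unbiased estimation is governed by completeness [15], which by itself says nothing about a bias of size $o(1)$ in growing dimension. General bias–variance inequalities appear in [6]. Debiased ridge regression with known covariance is studied in [1, 10], and our optimal estimator is a shrunken version of it built from the sample covariance. Inaccurate covariate models are treated in [4], and polynomial approximations of the inverse covariance in [13, 5].

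For $D>n$, Lu [17] finds the minimax rate for one linear functional, in the worst case over spectra in an interval. He combines ridge estimators with complex penalties and identifies the rate through a harmonic measure. Theorem 2 uses these ideas. His results do not address the test loss or the spurious covariance of a predictor.

**Sample eigenvectors.** We use the overlap formula of Ledoit and Péché [14]; see [3] for its Bayesian interpretation. The formula averages over many eigenvectors, while an arbitrary learner may treat each one differently. Results for single eigenvectors are available under regularity conditions on the spectrum [7, 16]. Lemma B.3 gives the version we need without such conditions.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\overline{\rm tr}=\operatorname{tr}/D$. Limits are taken as $D=2d\to\infty$. Constants $C,c>0$ do not depend on $D$, and subscripts indicate further dependences.

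**Setting.** Given $(\Sigma,\theta^*)$, let $z_0,\dots,z_N$ be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^D$, and let

$$
g_i=z_i^\top\theta^*+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),\quad\sigma>0,
$$

with independent noise. The training data are $z_1,\dots,z_N$ and $g_1,\dots,g_n$, where $n\le N$. The labeled data form $Z\in\mathbb R^{n\times D}$ and $G\in\mathbb R^n$, and $\hat\Sigma=N^{-1}\sum_{i=1}^Nz_iz_i^\top$.

A *learner* is a sequence of measurable, possibly randomized, maps from the training data to a predictor $\hat f:\mathbb R^D\to\mathbb R$. It may know $\sigma$ and the law of $(\Sigma,\theta^*)$. Its test loss, averaged over all randomness, is

$$
\mathcal L(\hat f)=\mathbb E\big(\hat f(z_0)-g_0\big)^2 .
$$

**Spurious correlations.** A *split* is an orthogonal projector $P$ of rank $d$ with $P\theta^*=0$. It defines a spurious feature $Pz$ and a core feature $(I-P)z$. For a fresh sample $(z,g)$ and an independent copy $\tilde z$ of $z$, set

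$$
\mathcal C_P(f)=\operatorname{Cov}\big(f((I-P)\tilde z+Pz),\,g\big),
$$

with $f,\Sigma,\theta^*$ held fixed. In a basis adapted to $P$, this is the definition of [2]. The law of the data does not depend on $P$, so we measure a learner by

$$
\mathcal C^\star(\hat f)=\mathbb E\,\sup_P\Big|\mathbb E\big[\mathcal C_P(\hat f)\mid\Sigma,\theta^*\big]\Big|. \tag{3.1}
$$

The supremum runs over the splits for which the inner expectations converge absolutely, and the outer expectation is an upper integral if necessary. The split cannot depend on the training sample. Our results are unchanged if the absolute value is moved inside the conditional expectation (Remark B.7).

## 4 Precise analysis for arbitrary learners

**Assumption 1** (Data distribution). $\Sigma=O\Lambda O^\top$, where $O$ is Haar orthogonal. The matrix $\Lambda$ is deterministic and diagonal, with trace $D$ and entries in a fixed interval $[\ell,L]\subset(0,\infty)$. Its spectral distribution converges weakly to $\mu$. The signal $\theta^*\sim\mathcal N(0,I/D)$ is independent of $O$. Finally, $D/n\to\gamma$ and $D/N\to\beta$, with $0<\beta\le\gamma<\infty$.

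The zero predictor has loss $1+\sigma^2$. The rotation $O$ expresses that the learner has no preferred coordinates. It is immaterial for rotation-equivariant learners, such as ridge regression, Gaussian random features, and fully connected networks trained by gradient descent from a Gaussian initialization [18]. For them, one may fix $\Sigma$ and rotate each split onto the last $d$ coordinates, as in [2].

**Warm-up: linear predictors.** Let $\Pi$ be the projector orthogonal to $\theta^*$.

**Proposition 4.1.** *Let $d\ge2$, $\hat f(z)=z^\top\hat\theta$ and $b=\mathbb E[\hat\theta\mid\Sigma,\theta^*]$. The supremum in (3.1) lies between $\frac12\|\Pi b\|\|\Pi\Sigma\theta^*\|$ and $\|\Pi b\|\|\Pi\Sigma\theta^*\|$.*

*Proof.* The inner expectation is $b^\top P\Sigma\theta^*$, and $P=\Pi P\Pi$, which gives the upper bound. If that bound is non-zero, let $v$ be the unit bisector of $\Pi b$ and $\pm\Pi\Sigma\theta^*$, with the sign making their angle at most $\pi/2$. Then

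$$
|v^\top b|\,|v^\top\Sigma\theta^*|\ge\tfrac12\|\Pi b\|\|\Pi\Sigma\theta^*\|. \tag{4.1}
$$

Let $P$ project onto $v$ and $d-1$ further directions orthogonal to $\theta^*,b,\Sigma\theta^*$. ∎

A linear learner therefore avoids spurious correlations when its mean is parallel to $\theta^*$. It may shrink, but only by the same factor in every direction.

**General case.** Let $\hat\theta_{\rm LR}=(Z^\top Z+\sigma^2DI)^{-1}Z^\top G$, the ridge estimator with limiting penalty $\lambda=\sigma^2\gamma$. Define $\tau>0$ and $r\in(0,1)$ by the usual fixed point equation

$$
1-\frac\lambda\tau=\gamma r,\qquad r=\int\frac{t}{t+\tau}\,d\mu(t),
$$

and set

$$
\kappa=\frac\beta\gamma\lambda+\Big(1-\frac\beta\gamma\Big)\tau=\tau(1-\beta r),\qquad a=\frac{(1-\beta)_+}{(1-\beta)_++\kappa},\qquad \mathcal L_\circ=1+\sigma^2-a. \tag{4.2}
$$

Let $\hat f_\circ=0$ if $\beta\ge1$. If $\beta<1$, let

$$
\hat f_\circ(z)=z^\top\hat\theta_\circ,\qquad \hat\theta_\circ=a\,\big(I+\kappa\hat\Sigma^{-1}\big)\,\hat\theta_{\rm LR}. \tag{4.3}
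$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) We have $\mathcal C^\star(\hat f_\circ)\to0$ and $\mathcal L(\hat f_\circ)\to\mathcal L_\circ$.*

*(ii) Suppose that $\operatorname{supp}\mu$ has no isolated points. Every learner with bounded test loss and $\mathcal C^\star(\hat f)\to0$ satisfies*

$$
\mathcal L(\hat f)=\mathcal L_\circ+\mathbb E\big(\hat f(z_0)-\hat f_\circ(z_0)\big)^2+o(1). \tag{4.4}
$$

Thus $\mathcal L_\circ$ is the exact optimum, and any learner attaining it makes the same predictions as $\hat f_\circ$, asymptotically. The condition in (ii) holds for every $\mu$ without atoms.

If $N=n$, then $\kappa=\lambda$, and (4.3) is asymptotically least squares multiplied by $a$. In that case the optimum does not depend on $\mu$. If $\beta\ge1$, then $\mathcal L_\circ=1+\sigma^2$, so no choice of architecture, penalty or stopping time gives both useful predictions and vanishing $\mathcal C^\star$.

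**Proof sketch.** Part (ii) has three steps, which are carried out in Appendix B.

*Step 1.* A non-linear predictor could try to detect that the core feature was resampled. We construct splits for which resampling changes the input distribution only slightly. Differentiating $\mathcal C_P$ along them shows that the linear part of the mean predictor must still be parallel to $\theta^*$ (Lemma B.2).

*Step 2.* We attach to the learner a function $h$, where $h(t)$ is the factor by which it shrinks the signal along eigenvectors of $\Sigma$ with eigenvalue $t$. Whatever the learner, $h$ is holomorphic on

$$
\Omega=\{w\in\mathbb C:\Psi(w)>1\},\qquad \Psi(w)=\beta\int\frac{t^2}{|t-w|^2}\,d\mu(t)\in(0,\infty]. \tag{4.5}
$$

By Step 1, it is constant on $\Omega\cap\operatorname{supp}\mu$ (Lemmas B.3 and B.4).

*Step 3.* For $\beta<1$, the correlation of $\hat f(z_0)$ with $z_0^\top\hat\Sigma^{-1}\hat\theta_{\rm LR}$ is an integral of $h$. The measure in this integral is carried by points that analytic continuation reaches from $\operatorname{supp}\mu$ (Lemma B.5). This forces $\mathbb E[\hat f(z_0)\hat f_\circ(z_0)]=\mathbb E[\hat f(z_0)g_0]+o(1)$, which gives (4.4).

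## 5 Roles of unlabeled data and spectrum

We first compare $\mathcal L_\circ$ with the best loss under no constraint, which is known to be attained by ridge regression (see [8]).

**Proposition 5.1.** *Under Assumption 1, the smallest limiting loss over all learners is $\mathcal L_{\rm LR}=\sigma^2+\tau r$, for every $\beta$. Moreover,*

$$
\mathcal L_\circ-\mathcal L_{\rm LR}=\tau\Big(\frac1{1+\tau}-r\Big)+\Big(\frac1{1+\tau}-a\Big). \tag{5.1}
$$

*The first term is non-negative, and it is zero only if $\mu$ is a point mass. The second is positive, strictly increasing in $\beta\in(0,\min(1,\gamma)]$, and tends to zero as $\beta\to0$.*

The first term is the cost of giving up the preference of ridge regression for directions of large variance, which [2] connect to simplicity bias. The second is the cost of not knowing $\Sigma$, and unlabeled inputs reduce it.

For example, take $n=D$ and $\sigma^2=1/4$. Then $\tau r=\tau-1/4$, and $r\le1/(1+\tau)$ gives $\tau\le(1+\sqrt{17})/8$. Ridge regression has excess loss $\mathcal L_{\rm LR}-\sigma^2<0.40$, while $\mathcal L_\circ-\sigma^2=1$. With $n$ additional unlabeled inputs, the latter falls below $0.48$.

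Next, Theorem 1(ii) can fail for spectra with isolated points.

**Proposition 5.2.** *Let Assumption 1 hold and let $\mu$ have finite support. For all $\gamma$ and $\beta$, some learner has $\mathcal C^\star(\hat f)\to0$ and $\limsup\mathcal L(\hat f)<1+\sigma^2$.*

Step 2 explains the difference. When $\beta>1$, the set $\Omega$ contains $0$, and every learner has $h(0)=0$. A holomorphic function can vanish at $0$ and equal $1$ at finitely many points. It cannot do so if those points accumulate in the same component of $\Omega$.

## 6 Role of over-parameterization

Let $\beta>1$. We now quantify how much a small amount of spurious correlation is worth. Define

$$
\mathcal G(\varepsilon)=\sup\Big\{\limsup_{D\to\infty}\big(1+\sigma^2-\mathcal L(\hat f)\big)\ :\ \limsup_{D\to\infty}\mathcal C^\star(\hat f)\le\varepsilon\Big\},
$$

where the supremum is over all learners.

**Assumption 2** (Spectrum). The support of $\mu$ is an interval $T$ of positive length, and $\mu(I)\ge c|I|^2$ for every interval $I\subset T$.

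This covers densities that are bounded below, or that vanish like a square root at the endpoints. The set $\Omega$ is then a Jordan domain containing $T$ and $0$. Let $\omega\in(0,1)$ be the value at $0$ of the harmonic function on $\Omega\setminus T$ that equals $1$ on $T$ and $0$ on $\partial\Omega$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\beta>1$. Then*

$$
\lim_{\varepsilon\downarrow0}\frac{\log\mathcal G(\varepsilon)}{\log\varepsilon}=\frac{2\omega}{1+\omega}.
$$

The exponent depends only on $\mu$ and $\beta$, so neither the noise level nor the fraction of labeled inputs affects it. It is smaller than $1$, whereas scaling a fixed ridge estimator towards zero gives an improvement that is only linear in $\varepsilon$.

**Proof sketch.** The function $h$ vanishes at $0$, and on $T$ it is within $\varepsilon^{1-o(1)}$ of $\alpha=\lim\mathbb E[\hat f(z_0)g_0]$. If the learner improves on zero, then $h=O(\sqrt\alpha)$ on compact subsets of $\Omega$. The two-constants theorem now bounds $\alpha$. Finite combinations of ridge estimators match the bound.

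The use of the two-constants theorem and the extremal filters follow Lu [17], who works on a disc. The additional ingredient is that every learner, including a non-linear one, has such a function $h$, controlled by $\mathcal C^\star$. The proof is in Appendix C.

## 7 Conclusions

In this model, the trade-off found in [2] is a property of the learning problem. For spectra without isolated points, a learner without annotations can predict usefully while avoiding spurious correlations only if it has more inputs than dimensions, and it then cannot do better than (4.3). The additional inputs need no labels.

The results are asymptotic, take the worst case over splits, and use Gaussian data with an isotropic signal. For $\varepsilon>0$ we have determined the exponent of $\mathcal G(\varepsilon)$, and its exact value remains open.

## References

[1] P. C. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 2023.

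[2] S. Bombari, M. Mondelli. Spurious correlations in high dimensional regression: the roles of regularization, simplicity bias and over-parameterization. arXiv:2502.01347, 2025.

[3] J. Bun, J.-P. Bouchaud, M. Potters. Cleaning large correlation matrices: tools from random matrix theory. *Phys. Rep.*, 2017.

[4] M. Celentano, A. Montanari. Correlation adjusted debiased Lasso: debiasing the Lasso with inaccurate covariate model. *J. R. Stat. Soc. B*, 2024.

[5] X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv, 2024.

[6] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.

[7] X. Ding, Y. Li, F. Yang. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv, 2024.

[8] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018.

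[9] A. Ghosh, B. Yu, M. Warmuth, P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

[10] Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv, 2023.

[11] F. Holstege, B. Wouters, N. van Giersbergen, C. Diks. Whitening improves robustness to spurious correlations in linear probes. arXiv:2609.39177, 2026.

[12] F. Khani, P. Liang. Removing spurious features can hurt accuracy and affect groups disproportionately. *FAccT*, 2021.

[13] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[14] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011. Theorem numbers refer to arXiv:0911.3010.

[15] E. L. Lehmann, H. Scheffé. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā*, 1950.

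[16] Z. Lin, G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv, 2024.

[17] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

[18] A. Y. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.

[19] F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 2011.

[20] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

[21] J. W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

[22] J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

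[23] B. Simon. Spectral analysis of rank one perturbations and applications. *CRM Proc. Lecture Notes* 8, 1995.

[24] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

## A Additional notation and known results

Let $S=(N+1)^{-1}\sum_{i=0}^Nz_iz_i^\top$, which includes the test input, and let $S^+$ be its pseudoinverse. The function $\Psi$ is lower semicontinuous by Fatou's lemma, so $\Omega$ is open. Set

$$
H(w)=1-\beta\int\frac t{t-w}\,d\mu(t).
$$

For non-real $w$, direct computation gives

$$
\operatorname{Im}\big(wH(w)\big)=(1-\Psi(w))\operatorname{Im}w. \tag{A.1}
$$

We use the following results, each valid for both $\hat\Sigma$ and $S$.

**(F1)** [21, 22]. The spectral distribution converges in probability to a law $\nu$, which has a density on $(0,\infty)$. Put $\underline\nu=(1-\beta)\delta_0+\beta\nu$ and $w(\zeta)=-1/\int(s-\zeta)^{-1}d\underline\nu(s)$. For $\operatorname{Im}\zeta>0$, this is the unique solution of $wH(w)=\zeta$ in the upper half-plane. For $\nu$-a.e. $s>0$, the boundary value $w(s)$ lies in the open upper half-plane and solves $wH(w)=s$. If $w\ne0$ is real, lies outside $\operatorname{supp}\mu$ and has $\Psi(w)<1$, then $wH(w)\notin\operatorname{supp}\underline\nu$.

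**(F2)** [19]. Fix $\zeta\in\mathbb C\setminus[0,\infty)$ and condition on $\Sigma$. The matrix $\hat\Sigma(\hat\Sigma-\zeta)^{-1}-\Sigma(\Sigma-w(\zeta))^{-1}$ tends to zero in probability when traced against deterministic matrices of bounded nuclear norm. Since it is bounded, its conditional mean tends to zero in operator norm.

**(F3)** [14, Theorem 1.3]. Let $\beta\ne1$, and define

$$
p_u(s)=\frac{\beta|w(s)|^2}{s\,(w(s)-u)(\overline{w(s)}-u)},\qquad Kk(s)=\int t\,k(t)\,p_t(s)\,d\mu(t).
$$

For continuous $k$ and an interval $I$ with compact closure in $(0,\infty)$, we have $\overline{\rm tr}\big(k(\Sigma)\mathbf 1_I(S)\big)\to\int_IKk\,d\nu$ in probability. In particular, $K1=1$ and $|Kk|\le\|k\|_\infty$.

**(F4)** (Standard Wishart bounds.) The operator norm has bounded moments of each fixed order. If $\beta\ne1$, the same holds for the pseudoinverse, and a fixed compact interval $J\subset(0,\infty)$ contains all non-zero eigenvalues with probability tending to one.

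Let $\mathcal H=L^2(s\,d\nu(s))$. By (A.1), $\Psi(w(s))=1$ for $\nu$-a.e. $s>0$. Thus $w(s)$ is bounded, and neither it nor its conjugate lies in $\Omega$. Consequently, for $\beta\ne1$, the map $u\mapsto p_u$ is holomorphic from $\Omega$ to $\mathcal H$.

For a symmetric matrix $X$ determined by $S$, put $\|X\|_S^2=\mathbb E\,\overline{\rm tr}(SX^2)$. The inputs are exchangeable and independent of $\theta^*$, so

$$
\mathbb E(z_0^\top X\theta^*)^2=\|X\|_S^2. \tag{A.2}
$$

For bounded, piecewise continuous $F$, we have $\|F(S)\|_S\to\|F\|_{\mathcal H}$.

Finally, let $R=(Z^\top Z+\sigma^2DI)^{-1}Z^\top Z$. By Gaussian conditioning, $\hat\theta_{\rm LR}$ is the mean of $\theta^*$ given the training data, $z_0$ and $\Sigma$. Moreover,

$$
\mathbb E[\hat\theta_{\rm LR}\mid\text{inputs},\Sigma,\theta^*]=R\theta^*,\qquad\mathbb E[\hat\theta_{\rm LR}\hat\theta_{\rm LR}^\top\mid\text{inputs},\Sigma]=R/D. \tag{A.3}
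$$

## B Proofs for the optimal loss

### B.1 The upper bound

**Lemma B.1.** *Let $\bar R=\mathbb E[R\mid\hat\Sigma,\Sigma]$ and $Y=\hat\Sigma(\hat\Sigma+\kappa)^{-1}-\bar R$. Then $\mathbb E\,\overline{\rm tr}\,Y^2\to0$.*

*Proof.* Put $\lambda_D=\sigma^2D/n$ and $Q=(Z^\top Z/n+\lambda_D)^{-1}$. Define $Q_1$ in the same way, with $z_1$ omitted. Then $Qz_1=Q_1z_1/(1+z_1^\top Q_1z_1/n)$. By concentration of quadratic forms and (F2) for the labeled sample, the denominator tends in probability to $1+\gamma\tau r/\lambda=\tau/\lambda$.

Let $X$ be determined by $(\hat\Sigma,\Sigma)$, with $\|X\|_{\rm op}\le1$. For any unlabeled index $j$, uniformly in $X$,

$$
\begin{aligned}
\mathbb E\,\overline{\rm tr}(XR)=\frac{\mathbb E\,z_1^\top XQz_1}D
&=\frac\lambda\tau\,\frac{\mathbb E\,z_1^\top XQ_1z_1}D+o(1)\\
&=\frac\lambda\tau\,\frac{\mathbb E\,z_j^\top XQ_1z_j}D+o(1)
=\frac\lambda\tau\,\frac{\mathbb E\,z_j^\top XQz_j}D+o(1).
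\end{aligned}
$$

The third equality swaps $z_1$ and $z_j$, which leaves $X$ and $Q_1$ unchanged. The error in the fourth is at most $CD^{-2}\,\mathbb E\big[\|z_j\|\|z_1\||z_1^\top Q_1z_j|\big]=O(D^{-1/2})$.

Sum over all $N$ inputs and use $\lambda_DQ=I-R$. The first expression for $\kappa$ in (4.2) gives

$$
\mathbb E\,\overline{\rm tr}\big(X(I-R)\hat\Sigma\big)=\kappa\,\mathbb E\,\overline{\rm tr}(XR)+o(1).
$$

Equivalently, $\mathbb E\,\overline{\rm tr}\big(XY(\hat\Sigma+\kappa)\big)\to0$. Since $\|Y\|_{\rm op}\le1$, we may take $X=\kappa(\hat\Sigma+\kappa)^{-1}Y$. ∎

**Proof of Theorem 1(i).** The case $\beta\ge1$ is immediate. Otherwise, let $A=I+\kappa\hat\Sigma^{-1}$, so that $\bar R=A^{-1}-Y$. By (A.3), the conditional mean $b$ of $\hat\theta_\circ$ satisfies $b-a\theta^*=-a\,\mathbb E[AY\mid\Sigma]\theta^*$. Lemma B.1, (F4) and $\|Y\|_{\rm op}\le1$ give $\mathbb E\|b-a\theta^*\|^2\to0$. Hence $\mathcal C^\star(\hat f_\circ)\to0$ by Proposition 4.1, and $\mathbb E[\hat f_\circ(z_0)g_0]\to a$.

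Similarly, using $\mathbb E[\hat\Sigma^{-1}\mid\Sigma]=N\Sigma^{-1}/(N-D-1)$,

$$
\mathbb E\hat f_\circ(z_0)^2=a^2\,\mathbb E\,\overline{\rm tr}(\Sigma A\bar RA)=a^2\,\mathbb E\,\overline{\rm tr}(\Sigma A)+o(1)\to a^2\Big(1+\frac\kappa{1-\beta}\Big)=a. \tag{B.1}
$$

The loss therefore tends to $1+\sigma^2-2a+a$. ∎

### B.2 The lower bound

For a split $P$, let $\Delta_P=2P\Sigma P-P\Sigma-\Sigma P$. Call $P$ *mild* if $\|\Delta_P\|_F\le\ell/2$.

**Lemma B.2.** *Fix $\Sigma$ with spectrum in $[\ell,L]$, and $\theta^*\ne0$. For each mild split, $\mathcal C_P$ is a bounded functional on $L^2(\mathcal N(0,\Sigma))$. For $f$ in this space, with norm $\|f\|$, put $b=\Sigma^{-1}\mathbb E[zf(z)]$. There are $\eta_0,D_0$, depending only on $\ell,L$, such that for $D\ge D_0$, $0<\eta\le\eta_0$ and integers $m\ge3$,*

$$
\|\Pi b\|\|\Pi\Sigma\theta^*\|\le C_m\Big(\eta^{-2}\sup_{P\text{ mild}}|\mathcal C_P(f)|+\big(\eta^{m-2}+D^{-1/2}\big)\|\theta^*\|\|f\|\Big).
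$$

*Proof.* We first expand $\mathcal C_P$. Let $T_j=\mathbb E\nabla^jf(z)$, defined by Gaussian integration by parts. Then $T_1=b$, and Parseval's identity for Hermite polynomials gives $\|T_j\|_F\le\sqrt{j!}\,\ell^{-j/2}\|f\|$.

The resampled input $z'$ has law $\mathcal N(0,\Sigma+\Delta_P)$, and its covariance with $g$ is $u=P\Sigma\theta^*$. For mild $P$, we claim that

$$
\mathcal C_P(f)=\mathbb E\big[f(z')\,z'^\top(\Sigma+\Delta_P)^{-1}u\big]=\sum_{j\ge0}\frac{\langle T_{2j+1},\,u\otimes\Delta_P^{\otimes j}\rangle}{2^jj!}. \tag{B.2}
$$

For polynomial $f$, this follows from Stein's lemma and the identity $\mathbb E\,q(z')=\mathbb E\,[e^{\langle\Delta_P,\nabla^2\rangle/2}q](z)$ for polynomials $q$. The middle expression is continuous in $f\in L^2$, because $0\prec\Sigma+\Delta_P\prec2\Sigma$. So is the series, whose $j$-th term is at most $\sqrt{2j+1}\,2^{-j}\ell^{-1/2}\|u\|\|f\|$. This proves (B.2).

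Next, we construct a split that nearly commutes with $\Sigma$. We may assume that the left side of the lemma is non-zero, and take a unit vector $v\perp\theta^*$ satisfying (4.1). Order the eigenvectors of $\Sigma$ by eigenvalue, and form $\lfloor D/8\rfloor$ consecutive blocks of eight. Discard the blocks whose eigenvalues spread over more than $80L/D$. There are at most $D/80$ of them.

Each remaining block contains a five-dimensional subspace orthogonal to $\theta^*,\Sigma\theta^*,v$. For $D\ge80$, these dimensions add up to at least $d$. Let $P_0$ project onto a direct sum of subspaces of them, of total dimension $d$. On each block used, $\Sigma$ is within $80L/D$ of a scalar. Hence $\|\Delta_{P_0}\|_{\rm op}\le C/D$ and $\|\Delta_{P_0}\|_F\le CD^{-1/2}$.

Averaging over an orthonormal basis of the range of $P_0$, we find a unit vector $e$ in it with $\|T_3[e,\cdot,\cdot]\|_F\le CD^{-1/2}\|f\|$. Set

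$$
e_\phi=e\cos\phi+v\sin\phi,\qquad P_\phi=P_0-ee^\top+e_\phi e_\phi^\top,\qquad\Delta_\phi=\Delta_{P_\phi}.
$$

For real $\phi$, this is a split, and $P_\phi\Sigma\theta^*=(v^\top\Sigma\theta^*)\sin\phi\;e_\phi$. For complex $|\phi|\le1$, we have $\|\Delta_\phi-\Delta_0\|_F\le C|\phi|$. Choose $\eta_0,D_0$ so that $\|\Delta_\phi\|_F\le\ell/2$ on the disc $|\phi|\le2\eta_0$.

By (B.2), $\chi(\phi)=\mathcal C_{P_\phi}(f)$ extends holomorphically to this disc, where it is bounded by $C\|\theta^*\|\|f\|$. Differentiating the series, and bounding every term that contains a factor $\Delta_0$, we obtain

$$
\tfrac12\chi''(0)=(v^\top\Sigma\theta^*)\Big(v^\top b+\tfrac12\langle T_3,e\otimes\Delta_0'\rangle+O(\|\Delta_0\|_F\|f\|)\Big)
=(v^\top\Sigma\theta^*)(v^\top b)+O(D^{-1/2}\|\theta^*\|\|f\|).
$$

On $[-\eta,\eta]$, the Taylor polynomial of $\chi$ of degree $m-1$ is bounded by $\sup_{P\text{ mild}}|\mathcal C_P(f)|+C_m\eta^m\|\theta^*\|\|f\|$. By equivalence of norms on polynomials of this degree, $\eta^2|\chi''(0)|$ is at most $C_m$ times that quantity. Now apply (4.1). ∎

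**Lemma B.3.** *Let $\beta\ne1$. For continuous $k$ and bounded continuous $F$,*

$$
\limsup\big\|\mathbb E[k(\Sigma)\mid S]-F(S)\big\|_S\le\|Kk-F\|_{\mathcal H}.
$$

*Proof.* Work in an eigenbasis of $S$, with eigenvalues $s_i$. Given $S$, the rotation $O$ has Haar density proportional to $\exp\big(-\frac{N+1}2\operatorname{tr}(\Sigma^{-1}S)\big)$. This law is invariant under sign changes of the basis. Hence $\mathbb E[k(\Sigma)\mid S]$ is diagonal, with entries $k_i$ bounded by $\|k\|_\infty$.

Under an infinitesimal rotation of the $(i,j)$ plane, $k(\Sigma)_{ij}$ has derivative $k(\Sigma)_{jj}-k(\Sigma)_{ii}$, and $\operatorname{tr}(\Sigma^{-1}S)$ has derivative $2(s_i-s_j)(\Sigma^{-1})_{ij}$. Invariance of Haar measure gives

$$
k_j-k_i=(N+1)(s_i-s_j)\,W_{ij},\qquad W_{ij}=\mathbb E\big[(\Sigma^{-1})_{ij}\,k(\Sigma)_{ij}\mid S\big]. \tag{B.3}
$$

By Cauchy–Schwarz, $\sum_{i,j}|W_{ij}|\le CD$. We use this to show that the $k_i$ cannot oscillate on many scales.

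Let $\mathcal P_l$ be nested partitions of $J$ into $2^l$ intervals of equal $\nu$-mass. Write $i\in I$ if $s_i\in I$. Let $n_I$ count these indices, and let $\bar k_I$ be the average of their $k_i$. Set

$$
V_l=\frac1D\sum_{I\in\mathcal P_l}\sum_{i\in I}|k_i-\bar k_I|.
$$

Let $I',I''$ be the children of $I$, and $\Xi_I=\sum_{i\in I',j\in I''}|k_i-k_j|$. The triangle inequality gives

$$
\sum_{i\in I}|k_i-\bar k_I|\le2\sum_{i\in I}|k_i-\bar k_{I''}|\le\frac{6\,\Xi_I}{\min(n_{I'},n_{I''})}.
$$

For fixed $l$, the denominator exceeds $c2^{-l}D$ with probability tending to one. Fix an integer $m$. The intervals of $\mathcal P_l$ longer than $m2^{-l}$ have total $\nu$-mass at most $|J|/m$. Applying (B.3) to the others,

$$
V_l\le\frac Cm+\frac{Cm}D\sum_{I\in\mathcal P_l}\sum_{i\in I',j\in I''}|W_{ij}|+o_{\mathbb P}(1).
$$

The sets $I'\times I''$ are disjoint across all levels. Therefore the average of $\mathbb EV_l$ over $m^2\le l<2m^2$ is at most $C/m+o(1)$.

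Let $F_l$ equal the $\nu$-average of $Kk$ on each $I\in\mathcal P_l$, and zero outside $J$. The convergence in (F3) is bounded, so it persists after conditioning on $S$. Thus $\bar k_I\to F_l|_I$ in probability, and (F4) gives

$$
\big\|\mathbb E[k(\Sigma)\mid S]-F_l(S)\big\|_S^2\le C\,\mathbb EV_l+o(1).
$$

Averaging the triangle inequality over $l$, the left side of the lemma is at most $Cm^{-1/2}+\sup_{l\ge m^2}\|F_l-F\|_{\mathcal H}$. Since $\nu$ has no atoms on $J$, martingale convergence gives $F_l\to Kk$ in $\mathcal H$. Let $m\to\infty$. ∎

For a learner $\hat f$, write $\alpha_D=\mathbb E[\hat f(z_0)g_0]=\mathbb E[\hat f(z_0)z_0^\top\theta^*]$. Then

$$
\mathcal L(\hat f)=1+\sigma^2-2\alpha_D+\mathbb E\hat f(z_0)^2,\qquad\alpha_D^2\le\mathbb E\hat f(z_0)^2. \tag{B.4}
$$

**Lemma B.4.** *Let $\beta\ne1$, and suppose that $\mu$ is not a point mass. Along a sequence of dimensions, let $\mathbb E\hat f(z_0)^2\le M_0^2$ and $\limsup\mathcal C^\star(\hat f)\le\varepsilon\le1$. There is a subsequence along which $\alpha_D\to\alpha$ and $\mathbb E\hat f(z_0)^2\to M^2$, and a linear functional $\Phi$ on $\mathcal H$ of norm at most $M$, with the following properties.*

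*(a) $\mathbb E[\hat f(z_0)\,z_0^\top S^+\hat\theta_{\rm LR}]\to\Phi(1/s)$.*

*(b) $h(u)=\Phi(p_u)$ is holomorphic on $\Omega$, and $|h|\le C_EM$ on each compact $E\subset\Omega$.*

*(c) $\|h-\alpha\|_{L^2(\Omega,\mu)}\le C_{\delta,M_0}\,\varepsilon^{1-\delta}$ for every $\delta\in(0,1)$.*

*Proof.* For bounded continuous $F$, let $\Phi_D(F)=\mathbb E[\hat f(z_0)z_0^\top F(S)\theta^*]$. Pass to a subsequence defining $\alpha$ and $M$. By (A.2), $\limsup|\Phi_D(F)|\le M\|F\|_{\mathcal H}$. A diagonal argument gives a limit $\Phi$ on all such $F$, which extends to $\mathcal H$.

For (a), take $F=1/s$ on $J$, use (F4), and replace $\theta^*$ by its conditional mean $\hat\theta_{\rm LR}$. Part (b) follows from the holomorphy of $u\mapsto p_u$.

For (c), let $k$ be continuous. The law of $\Sigma$ given all inputs, labels, $\theta^*$ and the learner's randomness depends only on $S$. Lemma B.3 and (A.2), with $F$ approaching $Kk$, therefore give

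$$
\mathbb E[\hat f(z_0)\,z_0^\top k(\Sigma)\theta^*]\to\Phi(Kk).
$$

Let $b$ be the vector of Lemma B.2 for the mean predictor $f=\mathbb E[\hat f(\cdot)\mid\Sigma,\theta^*]$. Put $q(t)=t\big(k(t)-\int t'k(t')\,d\mu(t')\big)$. Integrating out $z_0$ gives

$$
\Phi(Kk)-\alpha\int tk\,d\mu=\lim\mathbb E\big[b^\top q(\Sigma)\theta^*\big].
$$

Since $\int t\,d\mu=1$, we have $\int q\,d\mu=0$. The law of large numbers gives, in probability,

$$
\|\theta^*\|\to1,\quad{\theta^*}^\top q(\Sigma)\theta^*\to0,\quad\|q(\Sigma)\theta^*\|\to\|q\|_{L^2(\mu)},\quad\|\Pi\Sigma\theta^*\|^2\to\operatorname{Var}_\mu(t)>0.
$$

Events of vanishing probability contribute $o(1)$, because $\ell\,\mathbb E\|b\|^2\le\mathbb E\|f\|^2\le M_0^2$. The component of $b$ along $\theta^*$ also contributes $o(1)$. For the component $\Pi b$, apply Lemma B.2, noting that $\mathcal C_P(f)=\mathbb E[\mathcal C_P(\hat f)\mid\Sigma,\theta^*]$ for mild $P$ by Fubini's theorem. We get

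$$
\Big|\Phi(Kk)-\alpha\int tk\,d\mu\Big|\le C_m\big(\eta^{-2}\varepsilon+\eta^{m-2}M_0\big)\|k\|_{L^2(\mu)}.
$$

Take $m\ge2/\delta$ and $\eta=\eta_0\varepsilon^{1/m}$, or let $\eta\to0$ if $\varepsilon=0$. When $k$ has compact support in $\Omega\cap\mathbb R$, the left side equals $\big|\int tk\,(h-\alpha)\,d\mu\big|$. Duality and $t\ge\ell$ prove (c). ∎

**Lemma B.5.** *Let $\beta<1$. There is a probability measure $\rho_*$ on $\Omega\cap\mathbb R$ such that*

$$
\int p_u(s)\,d\rho_*(u)=\frac1s\qquad\text{for $\nu$-a.e. }s. \tag{B.5}
$$

*Moreover, $\rho_*$-almost every point lies in a component of $\Omega$ that meets $\operatorname{supp}\mu$.*

*Proof.* On $L^2(\mu)$, let $v(t)=\sqrt{\beta t}$, and consider multiplication by $t$ minus the rank-one operator $v\otimes v$. By Cauchy–Schwarz, this operator is at least $(1-\beta)\ell$. Its spectral measure $\rho$ at $v$ thus has compact support in $(0,\infty)$. The rank-one resolvent formula [23] reads

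$$
\frac1{H(w)}=1+\int\frac{d\rho(u)}{u-w}. \tag{B.6}
$$

Taking $w=0$ shows that $d\rho_*(u)=\frac{1-\beta}{\beta u}\,d\rho(u)$ is a probability measure. Dividing (B.6) by $w$ gives

$$
\frac1{wH(w)}=\frac1{1-\beta}\Big(\frac1w+\beta\int\frac{d\rho_*(u)}{u-w}\Big).
$$

At $w=w(s)$, the left side is real. Taking imaginary parts gives $\beta|w|^2\int|u-w|^{-2}d\rho_*(u)=1$, which is (B.5).

We next show that $\rho$ is carried by $\Omega$. For real $u\notin\Omega$ and $\eta>0$, the bound $\Psi(u)\le1$ implies

$$
|1-H(u+i\eta)|\le\sqrt\beta,\qquad|\operatorname{Im}H(u+i\eta)|\le\eta/\ell.
$$

By (B.6), $\rho([u-\eta,u+\eta])\le2\eta\operatorname{Im}\big(1/H(u+i\eta)\big)\le C\eta^2$. The set $\operatorname{supp}\rho\setminus\Omega$ can be covered by $O(1/\eta)$ such intervals, so it is $\rho$-null.

It remains to treat $u\in\operatorname{supp}\rho\setminus\operatorname{supp}\mu$. Here $H(u)=0$, since otherwise (B.6) would be analytic near $u$ and real on the axis. Thus $\int\frac t{t-u}\,d\mu=1/\beta>0$, so $\operatorname{supp}\mu$ has a smallest point $u'>u$.

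The function $x\mapsto\int\frac t{t-x}\,d\mu$ increases on $[u,u')$. Jensen's inequality therefore gives $\Psi\ge1/\beta$ there. The bound extends to $u'$, by monotone convergence on $t\ge u'$ and dominated convergence on $t<u$. Hence $[u,u']\subset\Omega$. ∎

**Proof of Theorem 1(ii).** First let $\beta<1$. Along any subsequence, apply Lemma B.4 with $\varepsilon=0$. By continuity, $h=\alpha$ on $\Omega\cap\operatorname{supp}\mu$. The support has no isolated points, so the identity theorem gives $h=\alpha$ on every component of $\Omega$ that meets it. By Lemma B.5, $h=\alpha$ holds $\rho_*$-almost everywhere.

Let compact sets $E_j$ increase to $\Omega\cap\mathbb R$. Since $p_u\ge0$ for real $u$, the functions $\int_{E_j}p_u\,d\rho_*$ increase to $1/s$, and so converge to it in $\mathcal H$. Thus $\Phi(1/s)=\lim_j\alpha\rho_*(E_j)=\alpha$. The subsequence was arbitrary, so Lemma B.4(a) gives

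$$
\mathbb E\big[\hat f(z_0)\,z_0^\top S^{-1}\hat\theta_{\rm LR}\big]=\alpha_D+o(1).
$$

By the Sherman–Morrison formula,

$$
z_0^\top S^{-1}=\frac{N+1}{N+z_0^\top\hat\Sigma^{-1}z_0}\;z_0^\top\hat\Sigma^{-1}.
$$

The scalar factor is at most $2$ and tends to $1-\beta$ in probability. The variable $z_0^\top\hat\Sigma^{-1}\hat\theta_{\rm LR}$ has bounded fourth moment, so we may replace the factor by its limit. Also, $\mathbb E[\hat f(z_0)z_0^\top\hat\theta_{\rm LR}]=\alpha_D$. Hence

$$
\mathbb E\big[\hat f(z_0)\hat f_\circ(z_0)\big]=a\Big(1+\frac\kappa{1-\beta}\Big)\alpha_D+o(1)=\alpha_D+o(1). \tag{B.7}
$$

Together with (B.1) and (B.4), this proves (4.4).

Now let $\beta\ge1$. Add unlabeled inputs, which the learner ignores, so that the ratio becomes $\beta'<1$. By (B.7), (B.1) and Cauchy–Schwarz, $\limsup|\alpha_D|\le C\sqrt{a'}$, where $a'\le(1-\beta')/\lambda$ is the corresponding value of $a$. Letting $\beta'\uparrow1$ gives $\alpha_D\to0$. Then (B.4) is (4.4) with $\hat f_\circ=0$. ∎

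### B.3 Proofs for Section 5

**Proof of Proposition 5.1.** The posterior mean $z_0^\top\hat\theta_{\rm LR}$ minimizes the loss. By (A.3) and (F2) for the labeled sample, its loss is $\sigma^2+\mathbb E\,\overline{\rm tr}(\Sigma(I-R))\to\sigma^2+\tau r$. This gives (5.1). The claim on the first term follows from the strict concavity of $t/(t+\tau)$ and $\int t\,d\mu=1$. For the second, $a=0$ if $\beta\ge1$, and otherwise

$$
\frac1a=1+\tau+\frac{\tau\beta(1-r)}{1-\beta}.\qquad∎
$$

**Lemma B.6.** *Let $F(s)=\sum_jc_j/(s-\zeta_j)$ be a finite sum that is real on $[0,\infty)$, with $\zeta_j\notin[0,\infty)$. Suppose that*

$$
q(t)=\sum_j\frac{c_j\,t}{t-w(\zeta_j)}
$$

*satisfies $|q-1|\le\eta\le1/2$ on $\operatorname{supp}\mu$. There is $C_0$, independent of $F$, such that for every $V\ge C_0\|F\|_{\mathcal H}^2$ the linear learner $\hat\theta=F(\hat\Sigma)Z^\top G/(2Vn)$ satisfies*

$$
\limsup\mathcal L\le1+\sigma^2-\frac1{4V},\qquad\limsup\mathcal C^\star\le\frac{L\eta}{2V}.
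$$

*Proof.* By exchangeability, $\mathbb E[Z^\top Z/n\mid\hat\Sigma,\Sigma]=\hat\Sigma$. By (F2), the conditional mean of $\hat\theta$ is therefore $q(\Sigma)\theta^*/(2V)$, up to $o(1)$ in mean square. This gives $\lim\alpha_D\ge1/(4V)$, and Proposition 4.1 gives the bound on $\mathcal C^\star$.

Given the inputs, the second moment matrix of $Z^\top G/n$ is

$$
\frac1D\Big(\frac{Z^\top Z}n\Big)^2+\frac{\sigma^2}n\,\frac{Z^\top Z}n\preceq\frac CD\big(1+\|\hat\Sigma\|_{\rm op}\big)\hat\Sigma.
$$

Hence $\limsup\mathbb E(z_0^\top\hat\theta)^2\le C_0\|F\|_{\mathcal H}^2/(4V^2)\le1/(4V)$. Conclude by (B.4). ∎

**Proof of Proposition 5.2.** Let $t_1,\dots,t_m$ be the support points, and choose distinct $\zeta_1,\dots,\zeta_m<0$. The numbers $w(\zeta_j)$ are negative and distinct, so the Cauchy matrix with entries $1/(t_i-w(\zeta_j))$ is invertible. We can thus choose real $c_j$ with $q(t_i)=1$ for all $i$. Apply Lemma B.6 with $\eta=0$. ∎

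**Remark B.7.** Moving the absolute value inside the conditional expectation can only increase (3.1), so the impossibility results persist. The constructions persist as well. By (F4), up to $o(1)$ in mean square, each has the form $F(\hat\Sigma)\hat\theta_{\rm LR}$ or $F(\hat\Sigma)Z^\top G/n$, with $F$ bounded and Lipschitz. Such an $F$ is Lipschitz in Frobenius norm on symmetric matrices.

By the chain rule, the Jacobian of the estimator with respect to the standardized inputs and noise has mean squared operator norm at most $C(1+\|\theta^*\|^2)/n$. The Gaussian Poincaré inequality gives the same bound for $\|\operatorname{Cov}(\hat\theta\mid\Sigma,\theta^*)\|_{\rm op}$. The conditional variance of $\mathcal C_P=\hat\theta^\top P\Sigma\theta^*$ therefore vanishes uniformly in $P$.

## C Proofs for the over-parameterized regime

**Proof of Theorem 2.** We begin with the geometry. Assumption 2 gives $\Psi=\infty$ on $T$. Off $T$, the function $\Psi$ is real analytic. It decreases strictly in $|\operatorname{Im}w|$ and, on each side of $T$ along the real axis, in the distance from $T$. Its gradient does not vanish, so its level sets are analytic Jordan curves. Since $\Psi(0)=\beta>1$, the domain $\Omega$ contains $0$.

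Let $\psi$ map $\Omega\setminus T$ conformally onto an annulus $\{1<|\zeta|<B\}$, with $T$ corresponding to the unit circle and $\psi(0)>0$. Then $\psi(0)=B^{1-\omega}$, and uniqueness gives $\psi(\bar w)=\overline{\psi(w)}$. The map extends continuously to both sides of $T$, and holomorphically across $\partial\Omega$.

*Upper bound on $\mathcal G$.* Take a learner with $\limsup\mathcal C^\star\le\varepsilon$, and a subsequence along which $1+\sigma^2-\mathcal L$ has a positive limit. By (B.4), Lemma B.4 applies with $M_0=2$. The limit equals $2\alpha-M^2$, so $M^2\le2\alpha$ and $0<\alpha\le M$.

For large $D$, the vectors $z_0,\dots,z_N$ are almost surely linearly independent. Hence $z_0^\top S^+z_i=0$ for $i\ge1$, and so $z_0^\top S^+\hat\theta_{\rm LR}=0$. Since $p_0(s)=\beta/s$, Lemma B.4(a) gives $h(0)=0$.

We next turn Lemma B.4(c) into a uniform bound. Let $\varepsilon'$ be its right side, and let $I\subset T$ be an interval of length $\eta$. By Lemma B.4(b), $h-\alpha$ is within $C_m\eta^m$ of a polynomial of degree less than $m$ on $I$. By Markov's polynomial inequality, the modulus of that polynomial is at least half its maximum on a subinterval of length $c_m\eta$. Assumption 2 then gives

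$$
\max_I|h-\alpha|\le C_m\eta^{-1}(\varepsilon'+\eta^m).
$$

Take $\eta=(\varepsilon')^{1/m}$ with $m$ large. After renaming $\delta$, we obtain $\max_T|h-\alpha|\le C_\delta\varepsilon^{1-\delta}$ for every $\delta\in(0,\omega)$ and all small $\varepsilon$.

On the curve $|\psi|=B^{1-\delta}$, Lemma B.4(b) gives $|h-\alpha|\le C_\delta\sqrt\alpha$. Apply Hadamard's three-circles theorem to $(h-\alpha)\circ\psi^{-1}$. With $\omega_\delta=1-(1-\omega)/(1-\delta)$,

$$
\alpha=|h(0)-\alpha|\le C_\delta\,\varepsilon^{(1-\delta)\omega_\delta}\,\alpha^{(1-\omega_\delta)/2}.
$$

The improvement over zero is at most $2\alpha$, and the constants do not depend on the learner. Therefore

$$
\mathcal G(\varepsilon)\le C_\delta\,\varepsilon^{2(1-\delta)\omega_\delta/(1+\omega_\delta)}. \tag{C.1}
$$

*Lower bound on $\mathcal G$.* As in [17], let $U_m=\psi^m+\psi^{-m}$. The values of $\psi$ on the two sides of $T$ are conjugate and have modulus one. Thus $U_m$ is continuous across $T$, and by Morera's theorem it is holomorphic in a neighborhood of $\overline\Omega$.

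Fix $\delta>0$. Choose a level curve $\Gamma$ of $\Psi$ just outside $\overline\Omega$, on which $1\le|\psi|\le B^{1+\delta}$. The function $h_m=1-U_m/U_m(0)$ satisfies

$$
h_m(0)=0,\qquad\max_T|h_m-1|\le2B^{-m(1-\omega)},\qquad\max_\Gamma|h_m|\le3B^{m(\omega+\delta)}.
$$

Cauchy's formula for $h_m(w)/w$ gives

$$
h_m(t)=-\frac1{2\pi i}\oint_\Gamma\frac{h_m(w)}w\,\frac t{t-w}\,dw,\qquad t\in T.
$$

Approximate this integral by a Riemann sum $q(t)=\sum_jc_jt/(t-w_j)$, with non-real nodes and with terms in conjugate pairs. For a fine enough sum,

$$
\max_T|q-1|\le3B^{-m(1-\omega)},\qquad\sum_j|c_j|\le C_\delta B^{m(\omega+\delta)}.
$$

Put $\zeta_j=w_jH(w_j)$. Since $\Psi<1$ on $\Gamma$, (A.1) and (F1) show that $\zeta_j$ is non-real and $w(\zeta_j)=w_j$. They also show that the compact set $\{wH(w):w\in\Gamma\}$ is disjoint from $\operatorname{supp}\underline\nu=\operatorname{supp}\nu\setminus\{0\}$. The function $F$ of Lemma B.6 therefore has $\|F\|_{\mathcal H}\le C_\delta B^{m(\omega+\delta)}$.

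For large $m$, apply that lemma with $V=C_\delta B^{2m(\omega+\delta)}$. The resulting learner improves on zero by at least $c_\delta B^{-2m(\omega+\delta)}$, and has $\limsup\mathcal C^\star\le C_\delta B^{-m(1+\omega+2\delta)}$. Choosing the smallest $m$ for which the last bound is at most $\varepsilon$ gives, for small $\varepsilon$,

$$
\mathcal G(\varepsilon)\ge c_\delta\,\varepsilon^{2(\omega+\delta)/(1+\omega+2\delta)}. \tag{C.2}
$$

Take logarithms in (C.1) and (C.2), let $\varepsilon\downarrow0$, and then let $\delta\downarrow0$. ∎
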